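\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Oracle-Free Boosting of Random Order Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian agents on a graph act in a uniformly random order, each guessing a binary state from a private signal and the guesses of earlier neighbors. We study how to modify the graph as little as possible so that almost all agents guess correctly. Guo, Xiong and Gao gave an $O(g(n)\log n)$-approximation for any $g(n)=\omega(1)$, assuming an oracle for learning rates that they conjecture to be NP-hard to implement. We give a randomized polynomial-time algorithm that needs no oracle and loses nothing in the number of modifications. Given a budget $B$, it makes at most $B$ modifications and achieves error $O(\sqrt{\opt_B}+B^{-1/2}+n^{-1/3})$, where $\opt_B$ is the least error achievable within that budget. Whenever some $M(n)$ modifications make a network learn, so does our algorithm with budget $M(n)$. If the oracle is available, the budget need not be supplied. The algorithm does not read the agents' signal accuracies, and when these may differ, the square root is optimal among such algorithms. Our main tool is an inequality that bounds the effect of a modification by the time it takes to reach an agent. It also shows that a network with error $\varepsilon$ tolerates $o(1/\varepsilon^2)$ adversarial edge modifications, which improves the previous $o(1/\varepsilon)$ and is tight.
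\end{abstract}

\section{Introduction}

A group can collectively hold overwhelming evidence about a question and still answer it wrongly. When people act one after another and see only each other's actions, a few early mistakes can persuade everyone else to disregard what they know~\cite{Banerjee,BHW}. Whether such a cascade takes hold depends on who observes whom, so a designer may hope to prevent it by adding or removing a few connections.

The designer rarely controls when people act. This motivates the \emph{random order} model, in which the graph is fixed and the decision ordering is uniformly random~\cite{Bahar,Arieli}. A network \emph{learns} if the expected fraction of correct agents tends to $1$. Guo, Xiong and Gao~\cite{GXG} proved two general theorems in this model. First, a network with error $\varepsilon$ still learns after $o(1/\varepsilon)$ adversarial modifications \cite[Theorem~3.4]{GXG}. Second, any network can be made to learn using $O(g(n)\log n)$ times the optimal number of modifications, for any $g(n)=\omega(1)$ \cite[Theorem~4.9]{GXG}.

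The algorithm behind the second theorem starts by asking an oracle which agents fail to learn, and then covers those agents greedily. No efficient implementation of this oracle is known, and its authors conjecture that the task is NP-hard. They leave open the design of an algorithm that does without it.

In this paper we show that a designer with a given budget does not need to know who fails to learn. One set of added edges, computed from the graph alone, competes with every modification of the same size.

\subsection{Our Contributions}

Let $\opt_M(G)$ be the least average error of the $n$ agents of $G$ that can be achieved by $M$ edge insertions, edge deletions and vertex insertions. Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm that, given only $G$ and a budget $B$, makes at most $B$ modifications and returns a graph with error
\[
O\Big(\sqrt{(1+M/B)\,\opt_M(G)}+B^{-1/2}+n^{-1/3}\Big)\qquad\text{for every $M$ simultaneously.}
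\]
Consequently, if any $M(n)$ modifications make a network learn, then the algorithm makes it learn with $M(n)$ modifications, and even with a suitable $o(M(n))$ (Corollary~\ref{cor:asym}). This removes both the oracle and the factor $O(g(n)\log n)$ from the guarantee of~\cite{GXG}. The budget becomes an input, and the error can rise from $\opt_B$ to about its square root. When agents may have different signal accuracies, no algorithm that sees only the graph and the budget avoids the square root (Proposition~\ref{prop:lower}).

We also improve the result of~\cite{GXG} in its own setting, with an oracle and no budget. Given a target error $\delta$, we use no more modifications than the minimum needed to reach $\delta$, and we achieve error $O(\sqrt\delta+n^{-1/3})$ (Theorem~\ref{thm:oracle}).

These results rest on a new robustness inequality. We assign to each modification a \emph{delay} $\mu_v\in(0,1]$, the expected time it takes to reach agent $v$ in a simple growth process. The modification changes the error of $v$ by a factor of at most $1/\mu_v$ in either direction (Theorem~\ref{thm:delay}). Thus any successful modification, however it works, has small delay at the agents it helps, and delays can be estimated without any Bayesian inference. The inequality also shows that $K$ edge modifications multiply the error of a network by only $O(\sqrt K)$, in place of the $O(K)$ of~\cite{GXG}. This is tight (Corollary~\ref{cor:edges} and Proposition~\ref{prop:tight}).

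\subsection{Related Work}

\textit{Random-Order Learning:} Bahar et al.~\cite{Bahar} showed that a graph of ``celebrities'' and ``commoners'' learns under random arrivals. Arieli et al.~\cite{Arieli} gave a local sufficient condition for learning, and expander networks that survive large deletions. Their agents do not know the ordering, whereas ours do, as in~\cite{GXG}. Agents who act in isolation for the benefit of others are the ``guinea pigs'' of Sgroi~\cite{Sgroi}. We take from~\cite{GXG} the gadget of celebrities with guinea pigs and the cyclic shift in Lemma~\ref{lem:shift}. We know of no other approximation algorithm for the modification problem.

\textit{Hardness of Bayesian Learning:} Computing Bayesian decisions in a network is NP-hard~\cite{Hazla}, and so is choosing an ordering that maximizes learning~\cite{Uradnik}. We do not settle the hardness conjecture of~\cite{GXG}. Our algorithm avoids the computation that it concerns.

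\textit{Percolation:} Martinsson~\cite{Martinsson} related increasing paths under random labels to first-passage percolation, and we use his theorem in Lemma~\ref{lem:boost}. The proof of Theorem~\ref{thm:delay} uses the martingale formed from a monotone expected remaining time. Aldous~\cite{Aldous} used this martingale to bound the variance of hitting times. Here we weight its increments by an agent's error.

\textit{Influence Maximization and Fair Allocation:} The algorithm of~\cite{GXG} builds on submodular coverage~\cite{KKT,Wolsey}, which requires knowing whom to cover. We instead run local search on a sum of logarithms. This idea comes from committee selection, where Nash welfare and related objectives protect all groups of voters at once~\cite{PS,MSWW}. The estimates needed to apply it to delays are proved below.

\section{Setting}\label{sec:setting}

We use the model of~\cite{GXG}. The agents are the $n$ vertices of an undirected graph $G=(V,E)$, and the ground truth $\theta\in\{0,1\}$ is uniform. Agent $v$ receives a private signal that equals $\theta$ with probability $q_v$, independently of the other signals given $\theta$. In~\cite{GXG} all accuracies equal a constant $q\in(1/2,1)$. We allow any $q_v\in[q,1)$ unless stated otherwise, and inserted agents have accuracy $q$. Implied constants may depend on $q$.

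The agents act in the order of independent arrival times $\tau_v$, uniform on $[0,1]$. They know the graph, the accuracies and the ordering. Each announces the more likely value of $\theta$ given her signal and the announcements of her earlier neighbors, and follows her signal in a tie. Let $\err_G(v)\le 1/2$ be the probability that $v$ is wrong, averaged over the ordering. The \emph{learning rate} of $v$ is $1-\err_G(v)$, and $L(G)$ is the average learning rate over all vertices. A \emph{network} is a sequence $\{G_n\}$, and it \emph{learns} if $L(G_n)\to1$.

The \emph{subnetwork} $A(v)$ consists of $v$ and all agents joined to $v$ by a path along which arrival times increase toward $v$. We use two standard facts about a fixed ordering.
\begin{itemize}
\item \emph{Locality.} The error of $v$ is determined by the accuracies in $A(v)$ and by the sets of earlier neighbors of the agents in $A(v)$. This follows by induction along the ordering.
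\item \emph{Improvement.} Agent $v$ does at least as well as any rule based on what she sees. Hence her error is at most that of any agent in $A(v)$, and it does not increase if she is moved later while the others keep their order.
\end{itemize}

As in~\cite[Section~4.2]{GXG}, a \emph{modification} inserts an edge, deletes an edge, or inserts a vertex. An inserted vertex is isolated, and its edges are counted separately. Define
\[
\opt_M(G)=\min_{G'}\ \frac1n\sum_{v\in V}\err_{G'}(v),
\]
where $G'$ ranges over the graphs obtained from $G$ by at most $M$ modifications. If such a $G'$ has $o(n)$ new vertices, as required in~\cite{GXG}, then $\opt_M(G)\le(1+o(1))(1-L(G'))$. Adding isolated vertices changes nobody's error, so we may always regard $G$ and $G'$ as graphs on the same vertex set.

The following lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:shift}
Let $v$ be a vertex and $Z$ a set of vertices of any graph. Let $Y$ be the latest arrival time in $Z\cap A(v)$, with $Y=0$ if this set is empty. Then $\Pr(0<Y\le s)\le s$ for all $s\ge0$.
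\end{lemma}

\section{Robustness to Network Modifications}\label{sec:robust}

\subsection{The Delay of a Modification}

To measure how soon a modification matters to $v$, we explore outward from $v$. One can think of this as building her subnetwork backward in time, except that each vertex has many chances to arrive.

\begin{definition}\label{def:delay}
Fix a graph $G$, a vertex $v$, and a set $F$ of unordered pairs of vertices. Give every vertex an independent Poisson clock of rate $1$. The \emph{cluster} $S_t$ starts from $S_0=\{v\}$, and a vertex joins it when its clock rings while it has a $G$-neighbor in the cluster. We say that $F$ \emph{fires} when the clock of a vertex $u'$ rings and $uu'\in F$ for some $u$ already in the cluster. Let $\xi_v(F)$ be the first time that $F$ fires or the clock of $v$ rings. The \emph{delay} is $\mu_v(F)=\E\,\xi_v(F)$.
\end{definition}

The cluster does not depend on $F$. We have $\mu_v(\emptyset)=1$, and enlarging $F$ can only decrease $\xi_v(F)$. After any stopping time, the cluster contains the one regrown from $\{v\}$ using only the later rings. So the further wait until $F$ fires or $v$ rings is at most a copy of $\xi_v(F)$ that is independent of the past. We call this the \emph{restart property}. The next lemma is proved in Appendix~\ref{app:aux}.

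\begin{lemma}\label{lem:basic}
Delays satisfy the following bounds.
\begin{enumerate}
\item[(a)] $\Pr(\xi_v(F)\le t)\le t/\mu_v(F)$ for all $t>0$.
\item[(b)] If every pair in $F$ meets a set $Z$ with $v\notin Z$, then $\mu_v(F)\ge1/(|Z|+1)$.
\item[(c)] If $|F|\le K$ and $d_v$ pairs of $F$ contain $v$, then $1/\mu_v(F)\le2(1+d_v+\sqrt K)$.
\end{enumerate}
\end{lemma}

\subsection{Delay Controls Learning Rates}

If $v$ acts before a modification reaches her, she errs equally often in both graphs. The difficulty is that the orderings in which the modification arrives quickly could be the very ones in which she does badly. The next theorem shows that this correlation costs nothing.

\begin{theorem}\label{thm:delay}
Let $G$ and $G'$ have the same vertices, and let $F=E(G)\,\triangle\,E(G')$. For every vertex $v$,
\[
\mu_v(F)\,\err_G(v)\ \le\ \err_{G'}(v)\ \le\ \frac{\err_G(v)}{\mu_v(F)} .
\]
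\end{theorem}

\begin{proof}
Before time $\xi_v(F)$ the cluster is the same whether it is grown in $G$ or in $G'$. So the delay is symmetric in the two graphs, and it suffices to prove the left inequality.

Let $m$ be the number of vertices, and let $X_1,X_2,\dots$ be independent uniform vertices. Listing the vertices by first appearance gives a uniform ordering. Call a finite word \emph{complete} if it contains $v$, or if it has a subsequence $u_0u_1\cdots u_{r-1}$ such that $r\ge1$, $u_0u_1\in F$, and $u_1,\dots,u_r$ is a walk in $G$ ending at $u_r=v$. Subsequences need not be contiguous. Let $N$ be the least $i$ for which $X_1\cdots X_i$ is complete.

We first relate $N$ to the delay. Read $X_i$ as the owner of the $i$th ring in Definition~\ref{def:delay}. Time $\xi_v(F)$ occurs at or before the $i$th ring exactly when the reversed word $X_i\cdots X_1$ is complete, and this has probability $\Pr(N\le i)$. The gaps between rings have mean $1/m$ and are independent of the $X_i$. Therefore
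\begin{equation}\label{eq:EN}
\E N=m\,\mu_v(F).
\end{equation}

Now return to the ordering by first appearance. If $v$ is not among $X_1,\dots,X_i$, let $\varphi_i$ be her error in $G$ when she acts directly after these agents. By improvement, $\varphi_i$ is nonincreasing in $i$. Since $v$ first appears at an index at least $N$,
\begin{equation}\label{eq:G}
\err_G(v)\le\E\,\varphi_{N-1}.
\end{equation}
Suppose that $i<N$ and $X_{i+1}=v$. No agent $u$ in the $G$-subnetwork of $v$ has an earlier agent $u'$ with $uu'\in F$. Otherwise $u'$, followed by an increasing path from $u$ to $v$, would make $X_1\cdots X_i$ complete. By locality, the error of $v$ in $G'$ is then also $\varphi_i$. These events are disjoint for different $i$, so
\begin{equation}\label{eq:Gprime}
\err_{G'}(v)\ge\frac1m\,\E\sum_{i<N}\varphi_i ,
\end{equation}
where the sum starts at $i=0$.

Let $R_i$ be the expected number of further random letters needed to complete $X_1\cdots X_i$. Then $R_0=\E N$ and $R_N=0$. On $\{i<N\}$ we have $\E[R_i-R_{i+1}\mid X_1,\dots,X_i]=1$. Inserting a letter into a complete word leaves it complete, so $R_{i+1}\le R_i$ always. Hence
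\[
\E\sum_{i<N}\varphi_i=\E\sum_{i<N}\varphi_i\,(R_i-R_{i+1})\ \ge\ \E\Big[\varphi_{N-1}\sum_{i<N}(R_i-R_{i+1})\Big]=\E N\cdot\E\,\varphi_{N-1}.
\]
Combining this with \eqref{eq:EN}, \eqref{eq:G} and \eqref{eq:Gprime} proves the theorem.
\end{proof}

With Lemma~\ref{lem:basic}(b), the theorem recovers the factor $k+1$ proved in~\cite{GXG} for $k$ vertex deletions or insertions. For edges it gives more, because an edge matters only after both of its endpoints have arrived.

\begin{corollary}\label{cor:edges}
Let $G$ and $G'$ have the same vertices and differ in at most $K$ edges. For any set $V$ of $n$ of the vertices,
\[
\frac1n\sum_{v\in V}\err_{G'}(v)\le(2+4\sqrt K)\,\frac1n\sum_{v\in V}\err_G(v)+\frac{\sqrt K}{n}.
\]
If all accuracies equal $q$ and $L(G)=1-\varepsilon$, then $1-L(G')=O\big((1+\sqrt K)\,\varepsilon\big)$. In particular, a learning network still learns after $o(1/\varepsilon^2)$ edge modifications.
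\end{corollary}

\begin{proof}
At most $2\sqrt K$ vertices have $d_v>\sqrt K$, and each has error at most $1/2$. For the others, apply Theorem~\ref{thm:delay} and Lemma~\ref{lem:basic}(c). For the second statement, take $V$ to be all vertices. Then $\varepsilon\ge(1-q)/n$, since the first agent errs with probability $1-q$.
\end{proof}

The exponent $2$ cannot be improved, as we show in Appendix~\ref{app:more}.

\begin{proposition}\label{prop:tight}
Let all accuracies equal $q$. For every $k\ge1$ there are arbitrarily large graphs with error $O(1/k)$ in which deleting $k^2$ edges raises the error to at least $(1-q)^2/3$.
\end{proposition}

\section{Boosting Networks Within a Budget}\label{sec:boost}

\subsection{Boosting with Celebrities}

Theorem~\ref{thm:delay} says that small delay is necessary for a modification to help. For modifications of the following form it is also sufficient. Add a set $W$ of $k\ge1$ \emph{celebrities}, and attach to each of them $k$ \emph{guinea pigs} of degree one. Then add a set of edges $F\subseteq V\times W$, and call the result $G_F$. This takes at most $3k^2+|F|$ modifications. The procedure in~\cite{GXG} joins each chosen agent to every celebrity, whereas we choose the edges one at a time.

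The delay $\mu_v(F)$ is computed in $G$, with $W$ added as isolated vertices. By Lemma~\ref{lem:basic}(b), it is at least $1/(k+1)$. Put $c_q=1-2\sqrt{q(1-q)}>0$. The proofs for this subsection and the next are in Appendix~\ref{app:alg}, unless stated otherwise.

\begin{lemma}\label{lem:boost}
For $v\in V$, let $U_v$ be the probability that the subnetwork of $v$ in $G_F$ contains no celebrity. Then
\[
\err_{G_F}(v)\le\min\{\err_G(v),U_v\}+\frac1{c_qk}\qquad\text{and}\qquad U_v\le e\,\mu_v(F).
\]
Consequently, if $k^3\le n$, then
\begin{equation}\label{eq:boost}
1-L(G_F)\le\frac en\sum_{v\in V}\min\{\err_G(v),\mu_v(F)\}+\frac{2+1/c_q}{k}.
\end{equation}
\end{lemma}

\subsection{Choosing the Edges Without an Oracle}

We cannot minimize \eqref{eq:boost} directly, because we cannot compute $\err_G(v)$. Suppose, however, that an unknown modification has delays $\nu_v$ and achieves errors $\varepsilon_v$. Theorem~\ref{thm:delay} gives $\err_G(v)\le\varepsilon_v/\nu_v$, and so
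\begin{equation}\label{eq:geo}
\min\{\err_G(v),\mu_v(F)\}\le\sqrt{\err_G(v)\,\mu_v(F)}\le\sqrt{\varepsilon_v}\,\sqrt{\mu_v(F)/\nu_v}.
\end{equation}
It therefore suffices to keep the average of $\mu_v(F)/\nu_v$ bounded against every competing modification. This is a proportional fairness condition, which suggests the objective
\[
\Psi(F)=\frac1n\sum_{v\in V}\ln\mu_v(F).
\]
Two lemmas describe how delays respond to a single edge. We write $F+f$ and $F-f$ for adding and removing the edge $f$. The first lemma says that few edges can be important.

\begin{lemma}\label{lem:drop}
For all $v\in V$ and $F\subseteq V\times W$,
\[
\sum_{f\in F}\big(\mu_v(F-f)-\mu_v(F)\big)\le2\mu_v(F).
\]
\end{lemma}

The second says that if an arbitrary modification reaches $v$ much sooner than $F$ does, then joining its endpoints to celebrities would help $v$ substantially.

\begin{lemma}\label{lem:add}
Let $F'$ be the set of edges inserted or deleted by any sequence of modifications of $G$, and let $y_u$ be the number of edges of $F'$ at $u\in V$. Let $F\subseteq V\times W$ and $v\in V$, and write $\mu=\mu_v(F)$ and $\nu=\mu_v(F')$. If $\mu\ge144\nu$ and $\mu\ge204/k$, then
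\[
\sum_{u\in V}\frac{y_u}{k}\sum_{w\in W}\big(\mu_v(F)-\mu_v(F+uw)\big)\ge\frac{\mu^2}{12^5\,\nu}.
\]
\end{lemma}

Algorithm~\ref{alg:main} charges $\lambda=8/B$ per edge and runs local search on $\Lambda(F)=\Psi(F)+\lambda|F|$. Lemma~\ref{lem:drop} keeps a local optimum within budget, and Lemma~\ref{lem:add} makes it fair. The delays are estimated by simulating the cluster. As a safeguard against bad estimates, the algorithm returns $G$ if the search makes more than $B\ln(k+1)$ moves or ends with $|F|>B/2$.

\begin{algorithm}[ht]
\caption{BoostWithinBudget$(G,B)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $k\gets\min\{\lfloor\sqrt{B/6}\rfloor,\lfloor n^{1/3}\rfloor\}$; if $k=0$, return $G$
\STATE If $B\ge2nk$, return $G_F$ with $F=V\times W$
\STATE $F\gets\emptyset$, $\lambda\gets8/B$
\REPEAT
\STATE Estimate $\Lambda(F)$, and $\Lambda(F\triangle\{f\})$ for every $f\in V\times W$, each to within $\lambda/12$
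\STATE If the estimate for some $f$ is at least $\lambda/3$ below that of $\Lambda(F)$, set $F\gets F\triangle\{f\}$ for one such $f$
\UNTIL{no move was made}
\STATE Return $G_F$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $B\ge6$ and $0<\beta<1$. Algorithm~\ref{alg:main} can be run in time polynomial in $n$ and $\log(1/\beta)$ so that, with probability at least $1-\beta$, it returns $G_F$ with $|F|\le B/2$ and
\[
\frac1n\sum_{v\in V}\min\{\err_G(v),\mu_v(F)\}\le2500\sqrt{(1+M/B)\opt_M(G)}+\frac{204}k\qquad\text{for all }M\ge0.
\]
\end{lemma}

This yields our main theorem. We have not tried to optimize the constants.

\begin{theorem}\label{thm:main}
Given only an $n$-vertex graph $G$ and an integer $B\ge1$, Algorithm~\ref{alg:main} runs in time polynomial in $n$ and makes at most $B$ modifications. All of them are insertions, and at most $2n^{2/3}$ insert vertices. With probability at least $1-2^{-n}$, its output $\widehat G$ satisfies
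\[
1-L(\widehat G)\le7000\sqrt{(1+M/B)\opt_M(G)}+C_q\big(B^{-1/2}+n^{-1/3}\big)\qquad\text{for all }M\ge0,
\]
where $C_q$ depends only on $q$.
\end{theorem}

The additive term $B^{-1/2}$ does no harm asymptotically, even for bounded budgets, because a network that can be repaired very cheaply already learns.

\begin{corollary}\label{cor:asym}
Suppose that the network $\{G_n\}$ can be made to learn by $M(n)$ modifications, of which $o(n)$ insert vertices. Let $\varepsilon_n=\opt_{M(n)}(G_n)$, so that $\varepsilon_n\to0$. For any budgets $B(n)\ge\lfloor\sqrt{\varepsilon_n}\,M(n)\rfloor$, and in particular for $B(n)=M(n)$, the outputs of Algorithm~\ref{alg:main} almost surely form a network that learns.
\end{corollary}

Algorithm~\ref{alg:main} never reads the accuracies. Among algorithms with this property, the exponent $1/2$ in Theorem~\ref{thm:main} is optimal regardless of running time. The proof, in Appendix~\ref{app:more}, uses agents of unequal accuracy.

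\begin{proposition}\label{prop:lower}
Consider any randomized algorithm that sees only $G$, $q$ and $B$, and makes at most $B$ modifications. For every $d\ge2$ and every multiple $n$ of $d$, there is an $n$-agent instance with $B=n$ such that $\opt_B(G)\le2(1-q)/d^2$, while the output has expected error at least $(1-q)/(6d)$.
\end{proposition}

\subsection{Choosing the Budget with an Oracle}

The \emph{learning oracle} of~\cite{GXG} reports whether the learning rate of a given vertex of $G$ is at least a given threshold. We need it only to decide how much to spend. For $0<\delta<1$, let $\OPT_\delta(G)$ be the least $M$ with $\opt_M(G)\le\delta$. It is finite, by Lemma~\ref{lem:boost} with $F=V\times W$ and $k$ large. The proofs for this subsection are in Appendix~\ref{app:more}.

\begin{theorem}\label{thm:oracle}
Given $G$, $\delta$ and a learning oracle for $G$, a randomized polynomial-time algorithm finds, with probability at least $1-2^{-n}$, at most $\OPT_\delta(G)$ modifications that produce a graph $\widehat G$ with $1-L(\widehat G)=O(\sqrt\delta+n^{-1/3})$.
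\end{theorem}

In~\cite{GXG} the goal is specified by a tolerance $T=o(n)$ rather than a target error. The benchmark must reach all but $T$ of the non-learners in expectation. The following claim translates between the two formulations.

\begin{claim}\label{claim:translate}
Call $v$ a non-learner if its learning rate in $G$ is below $t$. Suppose that, for some $M$ modifications, the expected number of non-learners whose subnetwork contains no endpoint of a modified edge is at most $T$. For an integer $g\ge1$, let $\delta=1-t+T/n+(1+1/c_q)/g$. Then $\OPT_\delta(G)\le5g^2M$.
\end{claim}

If $t\to1$, $T=o(n)$ and $g\to\infty$, then $\delta\to0$. So Theorem~\ref{thm:oracle} produces a learning network from the same inputs as~\cite[Theorem~4.9]{GXG}. Its cost exceeds the benchmark there by an arbitrarily slowly growing factor, with no $\log n$.

\section{Conclusion}

The delay of a modification limits how much it can help or hurt an agent, and edges to celebrities turn small delay into small error. Since delays depend only on the graph, a network can be repaired without computing a single learning rate, using no more modifications than any other successful repair.

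Several questions remain. Our lower bound does not cover identical accuracies, so an efficient algorithm might come closer to $\opt_B$ in that case. Like~\cite{GXG}, we do not allow vertex deletions in the benchmark. Finally, choosing the budget without an oracle includes deciding whether a network already learns, and the complexity of that problem is still open.

\appendix

\section{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Assume $s<1$. Adding $s$ modulo $1$ to every arrival time preserves their joint distribution. If $Y>0$ and $\tau_v<1-s$, then an increasing path from $Z$ to $v$ remains increasing after the shift, and now starts after time $s$. Hence
\[
\Pr(Y>s)\ge\Pr(Y>0,\ \tau_v<1-s)\ge\Pr(Y>0)-s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Write $\xi=\xi_v(F)$ and $\mu=\E\xi$.

(a) The restart property gives $\Pr(\xi>jt)\le\Pr(\xi>t)^j$. Thus $\mu\le t\sum_{j\ge0}\Pr(\xi>jt)\le t/\Pr(\xi\le t)$.

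(b) When a pair fires, each of its endpoints other than $v$ has rung. So $\xi$ is at least the time of the first ring in $Z\cup\{v\}$, which has mean $1/(|Z|+1)$.

(c) If $\xi\le t$, then by time $t$ either $v$ has rung, or a vertex paired with $v$ has rung, or both endpoints of some pair have rung. Hence $\Pr(\xi\le t)\le(1+d_v)t+Kt^2$. Put $t_0=1/(1+d_v+\sqrt K)$. For $t\le t_0$ we have $Kt^2\le\sqrt K\,t$, so $\Pr(\xi\le t)\le t/t_0$. Integrating $\Pr(\xi>t)$ over $[0,t_0]$ gives $\mu\ge t_0/2$.
\end{proof}

\section{Correctness of Algorithm~\ref{alg:main}}\label{app:alg}

For $F\subseteq V\times W$, let $D_v(F)\in(0,\infty]$ be the first time that $F$ fires. Celebrities never join the cluster, so only a celebrity's ring can fire $F$. In particular $D_v(F)$ is independent of the clock of $v$, and
\begin{equation}\label{eq:laplace}
\mu_v(F)=\int_0^\infty e^{-t}\Pr(D_v(F)>t)\,dt=\Pr(v\text{ rings before $F$ fires}).
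\end{equation}

We use the following result of Martinsson~\cite[Theorem~1.4]{Martinsson}, stated with labels $1-\tau_u$. Give the vertices of a finite graph independent costs, uniform on $[0,1]$. Let the cost of a path from $v$ be the total cost of its vertices other than $v$. Then, conditionally on $\tau_v=t$, the set $A(v)$ has the same distribution as the set of vertices reachable from $v$ at cost at most $t$.

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $Y$ be the latest arrival time of a celebrity in the subnetwork of $v$ in $G_F$, with $Y=0$ if there is none. A path cannot pass through a guinea pig, so $Y$ depends only on the arrival times in $V\cup W$.

If $Y=0$, then $v$ has the same error as in $G$, by locality. These orderings contribute at most $\min\{\err_G(v),U_v\}$ to her error.

Now fix arrival times in $V\cup W$ with $Y>0$, and let $w$ be the celebrity arriving at time $Y$. The number $r$ of its guinea pigs that precede it is binomial with parameters $k$ and $Y$, and each of them announces its own signal. By the Chernoff bound, their majority fails with probability at most $(2\sqrt{q(1-q)})^r=(1-c_q)^r$. By improvement, the conditional error of $v$ is at most
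\[
\E(1-c_q)^r=(1-c_qY)^k\le e^{-c_qkY}.
\]
Writing $a=c_qk$ and using Lemma~\ref{lem:shift},
\[
\E\big[e^{-aY}\one_{Y>0}\big]=\int_0^\infty ae^{-as}\Pr(0<Y\le s)\,ds\le\int_0^\infty as\,e^{-as}\,ds=\frac1a .
\]
This proves the first inequality.

For the second, apply Martinsson's theorem to $G_F$ without the guinea pigs. Given $\tau_v=t$, the event $Y=0$ has the probability that every path from $v$ to $W$ costs more than $t$. A rate-one exponential variable stochastically dominates a uniform variable on $[0,1]$, so switching to exponential costs can only increase this probability.

With exponential costs, the least cost of a path from $v$ to $W$ is distributed as $D_v(F)$. To see this, take the cost of a vertex to be the wait for its next ring after it first acquires a neighbor in the cluster. By memorylessness these waits are independent exponentials, and the cluster grows as in Dijkstra's algorithm. Therefore, by \eqref{eq:laplace},
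\[
U_v\le\int_0^1\Pr(D_v(F)>t)\,dt\le e\,\mu_v(F).
\]
Finally, the $k+k^2$ new agents add at most $2k^2/n\le2/k$ to the average error, which gives \eqref{eq:boost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
For $w\in W$, let $F_{-w}$ be $F$ without its edges at $w$. The time $\xi_v(F)$ is at least the minimum of $D_v(F_{-w})$, the first ring of $v$ and the first ring of $w$. These three times are independent. So
\begin{equation}\label{eq:onehub}
\mu_v(F)\ge\int_0^\infty e^{-2t}\Pr(D_v(F_{-w})>t)\,dt=\frac12\int_0^\infty e^{-s}\Pr\big(D_v(F_{-w})>s/2\big)\,ds\ge\frac{\mu_v(F_{-w})}2 .
\end{equation}

Use the same clocks for all edge sets, and consider the ring at time $\xi_v(F)$. If it belongs to $v$, then $\xi_v(F-f)=\xi_v(F)$ for every $f$. If it belongs to a celebrity $w$, then $\xi_v(F-f)=\xi_v(F)$ unless $f$ is the only edge of $F$ between $w$ and the current cluster. In that case $F_{-w}\subseteq F-f$.

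Thus $\sum_{f\in F}(\xi_v(F-f)-\xi_v(F))$ has at most one nonzero term, and that term is at most the further wait until $F_{-w}$ fires or $v$ rings. By the restart property and \eqref{eq:onehub}, this wait has conditional mean at most $\mu_v(F_{-w})\le2\mu_v(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Put $s=\mu/12\le1/12$ and $y(S)=\sum_{u\in S}y_u$. We show that each of the following events has probability at least $3/4$:
\begin{enumerate}
\item[(i)] $\xi_v(F)>3s$;
\item[(ii)] $y(S_s)>b$, where $b=1/(144\nu)$;
\item[(iii)] at least $ks/3$ celebrities ring during $(s,2s]$.
\end{enumerate}
For (i), this is Lemma~\ref{lem:basic}(a).

For (ii), let $h=12\nu\le s$. As long as $y(S_t)\le b$, at most $b$ vertices could fire $F'$ by ringing. So the rings that fire $F'$ or belong to $v$ occur at total rate at most $1+b$ during that period. Since $y(S_t)$ is nondecreasing,
\[
\Pr\big(\xi_v(F')\le h,\ y(S_h)\le b\big)\le(1+b)h\le\tfrac1{12}+\tfrac1{12}.
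\]
Markov's inequality gives $\Pr(\xi_v(F')>h)\le\nu/h=1/12$. Hence $\Pr(y(S_s)\le b)\le\Pr(y(S_h)\le b)\le1/4$.

For (iii), the number of such celebrities is binomial with parameters $k$ and $p=1-e^{-s}\ge23s/24$. Since $ks\ge17$, we have $kp\ge16$. By Chebyshev's inequality, the number is at least $kp/2\ge ks/3$ with probability at least $1-4/(kp)\ge3/4$.

All three events therefore hold with probability at least $1/4$. Suppose that they do. If $u\in S_s$ and $w$ rings during $(s,2s]$, then $\xi_v(F+uw)\le2s<\xi_v(F)-s$. Consequently
\[
\sum_{u\in V}\frac{y_u}k\sum_{w\in W}\big(\xi_v(F)-\xi_v(F+uw)\big)\ge b\cdot\frac s3\cdot s .
\]
The left side is always nonnegative, so its expectation is at least $bs^2/12=\mu^2/(12^5\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
If $B\ge2nk$, then $F=V\times W$ has $nk\le B/2$ edges and every delay equals $1/(k+1)$, so the lemma holds. Assume from now on that $B<2nk\le2n^{4/3}$.

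\emph{Running time.} By \eqref{eq:laplace}, $\mu_v(F)$ is the probability of an event that is easy to sample. Ignoring rings with no effect, the next ring is uniform among $v$, the $G$-neighbors of the cluster outside it, and the celebrities joined to the cluster by $F$. A sample takes at most $n$ such steps.

Since $\mu_v(F)\ge1/(k+1)$, the Chernoff bound shows that $O(kB^2\log(2/\beta'))$ fresh samples estimate $\ln\mu_v(F)$ to within $\lambda/12$, except with probability $\beta'$. The safeguard limits the number of estimates to a polynomial in $n$. Taking $\beta'=\beta/\mathrm{poly}(n)$ makes all of them accurate with probability at least $1-\beta$, and we assume that they are.

Each move then lowers $\Lambda$ by at least $\lambda/6$. As $\Lambda(\emptyset)=0$ and $\Lambda\ge-\ln(k+1)$, there are at most $\frac34B\ln(k+1)$ moves. At termination, no single change lowers $\Lambda$ by $\lambda/2$ or more. Hence
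\begin{align}
\Psi(F-f)-\Psi(F)&\ge\lambda/2=4/B&&\text{for }f\in F,\label{eq:drop}\\
\Psi(F)-\Psi(F+f)&\le3\lambda/2=12/B&&\text{for }f\in V\times W.\label{eq:add}
\end{align}

\emph{Budget.} Sum \eqref{eq:drop} over $f\in F$, and use $\ln x\le x-1$ and Lemma~\ref{lem:drop}:
\[
\frac{4|F|}B\le\frac1n\sum_{v\in V}\sum_{f\in F}\frac{\mu_v(F-f)-\mu_v(F)}{\mu_v(F)}\le2 .
\]
So $|F|\le B/2$, and the safeguard is not triggered.

\emph{Error.} Fix $M$, and let $G'$ attain $\opt_M(G)$. Let $F'$ be its set of modified edges, and define $y$ as in Lemma~\ref{lem:add}, so that $\sum_uy_u\le2M$. Write $\mu_v=\mu_v(F)$, $\nu_v=\mu_v(F')$ and $\varepsilon_v=\err_{G'}(v)$. By \eqref{eq:add} and $1-x\le-\ln x$, every pair $uw\in V\times W$ satisfies
\[
\frac1n\sum_{v\in V}\frac{\mu_v(F)-\mu_v(F+uw)}{\mu_v(F)}\le\frac{12}B .
\]
Multiply by $y_u/k$ and sum over $u$ and $w$. The right side becomes at most $24M/B$, and all terms on the left are nonnegative.

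Let $H=\{v\in V:\mu_v\ge204/k\}$. By Lemma~\ref{lem:add}, each $v\in H$ with $\mu_v\ge144\nu_v$ contributes at least $\mu_v/(12^5n\nu_v)$ to the left side. The other members of $H$ have $\mu_v/\nu_v<144$. Therefore
\[
\frac1n\sum_{v\in H}\frac{\mu_v}{\nu_v}\le144+12^5\cdot\frac{24M}B\le2\cdot12^6\,(1+M/B).
\]
By \eqref{eq:geo} and the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{v\in H}\min\{\err_G(v),\mu_v\}\le\Big(\frac1n\sum_{v\in H}\varepsilon_v\Big)^{1/2}\Big(\frac1n\sum_{v\in H}\frac{\mu_v}{\nu_v}\Big)^{1/2}\le2500\sqrt{(1+M/B)\opt_M(G)} .
\]
The vertices outside $H$ contribute at most $204/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $B<6$ the algorithm returns $G$, and the bound holds as soon as $C_q\ge2$. For $B\ge6$, it makes at most $3k^2+B/2\le B$ modifications and inserts at most $k+k^2\le2n^{2/3}$ vertices. Substitute Lemma~\ref{lem:search}, with $\beta=2^{-n}$, into \eqref{eq:boost}. The theorem follows from $2500e<7000$ and $1/k\le5B^{-1/2}+2n^{-1/3}$.
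\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
By the Borel--Cantelli lemma, the guarantee of Theorem~\ref{thm:main} almost surely fails for only finitely many $n$. Fix any other $n$, and drop it from the notation. We have $0<\varepsilon\le1$ and $M\le(B+1)/\sqrt\varepsilon$.

If $B\ge\varepsilon^{-1/8}$, then $M/B\le2/\sqrt\varepsilon$. Theorem~\ref{thm:main} bounds the error by $O(\varepsilon^{1/4}+\varepsilon^{1/16}+n^{-1/3})$.

If $B<\varepsilon^{-1/8}$, then $2M+1\le5\varepsilon^{-5/8}$ and $k+1\le2\varepsilon^{-1/16}$. We apply Theorem~\ref{thm:delay} twice, bounding the delays by Lemma~\ref{lem:basic}(b). An optimal $G'$ modifies edges with at most $2M$ endpoints, so $1-L(G)\le(2M+1)\varepsilon$. Every edge added by the algorithm meets $W$, so $\err_{\widehat G}(v)\le(k+1)\err_G(v)$ for all $v\in V$. Counting the new agents as well, $1-L(\widehat G)\le10\varepsilon^{5/16}+2n^{-1/3}$.

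Both bounds tend to $0$.
\end{proof}

\section{Additional Proofs in Sections~\ref{sec:robust} and~\ref{sec:boost}}\label{app:more}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $G=K_n$ with $n\ge k^3$. Choose a set $Z$ of $k$ of its vertices, and let $F=Z\times W$. For any $v$, the expected time until the cluster meets $Z$ is at most $1/k$. The expected further time until a celebrity rings is $1/k$. So $\mu_v(F)\le2/k$, and \eqref{eq:boost} gives $1-L(G_F)=O(1/k)$.

Deleting the $k^2$ edges of $F$ leaves $K_n$ as a component containing at least a third of the agents. With probability $(1-q)^2$, its first two agents receive wrong signals. Both then announce the wrong value, and every later agent of the clique follows them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $G$ have no edges. Choose $n/d$ \emph{weak} agents uniformly at random and give them accuracy $q$. Give all other agents accuracy $1-(1-q)/d^2$.

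Using fewer than $n$ edges, we can partition $V$ into stars, each with a weak center and $d-1$ other agents as leaves. By improvement, an agent then has error at most $(1-q)/d^2$ unless she is a center who precedes all of her leaves. A center does so with probability $1/d$. Hence $\opt_n(G)\le2(1-q)/d^2$.

The algorithm's output is independent of the weak set, and has at most $n$ edges and $2n$ vertices. By convexity, $\sum_{v\in V}1/(1+\deg v)\ge n/3$. So in expectation at least $n/(3d)$ weak agents precede all of their neighbors, and each of these errs with probability $1-q$. The expected error is thus at least $(1-q)/(6d)$ on average over the weak set, and hence for some choice of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\gamma=\sqrt\delta+n^{-1/3}$ and $M=\OPT_\delta(G)$. By binary search with the oracle, find every $\err_G(v)$ to within $1/n$. If the estimated average is at most $10\gamma$, return $G$, whose error is at most $11\gamma$.

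Otherwise $1-L(G)>9\gamma$, and in particular $\gamma<1/18$. Apply Corollary~\ref{cor:edges} to $G$ and a graph attaining $\opt_M(G)$:
\[
9\gamma<(2+4\sqrt M)\,\delta+\frac{\sqrt M}n\le2\gamma+5\gamma^2\sqrt M .
\]
So $M>\gamma^{-2}>6$.

Let $B^*=\lceil6n^{4/3}\rceil$. For $B=6,7,\dots,B^*$ in turn, run Algorithm~\ref{alg:main}, and estimate to within $\gamma$ the score
\[
\sigma_B=\frac1n\sum_{v\in V}\min\{\err_G(v),\mu_v(F)\}+\frac1k
\]
of its output. This uses the oracle values already found and polynomially many samples. Return the first output whose estimated score is at most $4601\gamma$. With enough samples, all runs and estimates succeed with probability at least $1-2^{-n}$.

For $B=M$ we have $1/k\le5\gamma$, so Lemma~\ref{lem:search} gives $\sigma_M\le2500\sqrt{2\delta}+1025\gamma\le4600\gamma$. For $B=B^*$ we have $k=\lfloor n^{1/3}\rfloor$ and $F=V\times W$, so $\sigma_{B^*}\le2/k\le4\gamma$. The search therefore stops at some $B\le\min\{M,B^*\}$. The returned graph has score at most $4602\gamma$, and so it has error $O(\gamma)$ by \eqref{eq:boost}.
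\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:translate}]
If $M=0$, then there are at most $T$ non-learners, so $1-L(G)\le\delta$ and $\OPT_\delta(G)=0$.

Otherwise, let $Z$ be the set of endpoints in $V$ of the modified edges. Take $k=g$ and $F=Z\times W$. Building $G_F$ takes at most $2gM+3g^2\le5g^2M$ modifications.

For $v\in V$, define $Y$ as in Lemma~\ref{lem:shift} for the set $Z$ in the graph $G$. Whether the subnetwork of $v$ contains an endpoint of a modified edge is the same before and after the $M$ modifications. So $\Pr(Y=0)$ sums to at most $T$ over the non-learners.

The arrival time $s$ of the first celebrity is independent of $Y$ and has mean $1/(g+1)$. If $Y>s$, then the subnetwork of $v$ in $G_F$ contains a celebrity. Lemma~\ref{lem:shift} therefore gives $U_v\le\Pr(Y=0)+1/(g+1)$.

Now apply the first inequality of Lemma~\ref{lem:boost}, using $U_v$ for the non-learners and $\err_G(v)\le1-t$ for the other agents. The average of $\err_{G_F}(v)$ over $V$ is at most $\delta$.
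\end{proof}

\end{document}
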